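\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EB}{\mathrm{EB}}
\newcommand{\Th}{\mathrm{TH}}

\begin{document}
\title{A Sample-Path Proof of Delay Optimality\\
in Multichannel Opportunistic Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A secondary user accesses $N$ independent, identical continuous time
on-off Markov channels under a collision constraint on each channel.
A theorem of Chen, Tong, and Zhao states that myopic sensing with
adaptive transmission (MS-AT) maximizes both effective bandwidth and
throughput. We give a short, self-contained proof for all parameter
values in the model that their analysis uses, where a transmission
after an idle sensing result succeeds independently of the sampled
channel states. One exchange of two channel paths replaces the risk
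sensitive dynamic program, and one identity for the number of
acknowledgements replaces the busy period analysis. The independence
cannot be dropped. If collisions are read off the channel paths, the
stated effective bandwidth formula fails for $N=1$, and MS-AT is not
throughput optimal for large $N$, in both cases under a loose
constraint. For that model our argument proves the optimality of a
variant that also changes channel after a collision.
\\[0.2em]
{\em Index terms}---Effective bandwidth, opportunistic access, myopic
sensing, stochastic order, coupling.
\end{abstract}

\section{Introduction}
A secondary user of licensed spectrum senses one of $N$ channels in
each slot and may transmit if that channel is idle. The primary user
can return during the slot, so every transmission risks a collision,
and each primary user limits the rate of collisions that it suffers.
Meanwhile the packets of the secondary user wait in a queue. The tail
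of that queue depends on the fluctuations of the service as well as on
its mean, and the effective bandwidth accounts for both.

Chen, Tong, and Zhao \cite{CTZ} proposed the MS-AT policy for this
problem. The user stays on a channel until it is sensed busy and then
moves to the next one. It transmits only while its number of
acknowledgements is below a linear target $\tau t$. Their main theorem
says that a suitable $\tau$ makes this policy optimal for effective
bandwidth and for throughput, and that each optimal value is the smaller
of $\tau$ and the unconstrained optimum. This paper gives a simpler
proof.

\subsection{Summary of Results and Contribution}
The proof in \cite{CTZ} has eight lemmas and a corollary. For sensing,
it sets up a multiplicative dynamic program and appeals to a modified
version of the lemmas of \cite{ALJZK}, with the details omitted. For
transmission, it cuts time into periods of debt and credit, estimates
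their lengths, and joins the tight and loose regimes by monotonicity in
$\tau$. We replace both parts.

First, we show that myopic sensing maximizes the number of usable slots
in stochastic order, which covers both objectives at once. Take two
neighboring channels, one idle and one busy. As soon as either changes
state, the two agree. Exchanging their paths up to that moment
therefore reverses their initial states and alters nothing afterwards.
This shows, path by path, that the idle channel should come first
(Lemma~\ref{lem:sort}). No value function is needed.

Second, we write the number of acknowledgements under adaptive
transmission as an explicit minimum (Lemma~\ref{lem:min}). Both optimal
values follow for every collision constraint, with no division into
regimes. Apart from elementary probability, the proof uses only Perron's
theorem and the ergodic theorem for finite Markov chains.

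Third, we settle a point about the model. In \cite{CTZ} a transmission
is described as successful when the channel is idle for the whole slot.
The proof of Lemma~1 there, however, takes the outcomes of
transmissions to be independent given all sensing results, each
depending only on the result of its own slot. The formula in the theorem
comes from that step. We call the two readings the \emph{exact} and the
\emph{decoupled} model. Theorem~\ref{thm:main} is the full theorem of
\cite{CTZ} in the decoupled model. In the exact model that statement is
false. Section~\ref{sec:exact} gives counterexamples and proves a
corrected theorem by the same method. The proof of
Theorem~\ref{thm:main} does not use that section.

\subsection{Related Work}
Koole, Liu, and Righter \cite{KLR} gave conditions under which a myopic
policy is optimal for two-state channels. Zhao, Krishnamachari, and Liu
\cite{ZKL} established the round robin form of myopic sensing and its
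optimality for two channels. Ahmad \emph{et al.} \cite{ALJZK} proved
optimality in expected reward for any number of positively correlated
channels. This was extended to several sensed channels in \cite{AL} and
to multi-state channels in \cite{OT}. The last three proofs establish
inequalities between value functions by backward induction.

Our treatment of sensing is closest to \cite{ALJZK}. From it we take the
reduction of an arbitrary policy to round robin lists, the further
reduction to an adjacent idle--busy pair, and the idea of running two
round robin users on the same paths. The new step is the direct
comparison of the pair, which replaces Lemmas~3--5 of \cite{ALJZK} and
gives stochastic order. Switching Markov paths when they meet is itself
a classical device, used for example by Karlin and McGregor \cite{KM}.

The identity in Lemma~\ref{lem:min} is the usual solution of a Lindley
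recursion, familiar from network calculus \cite{Chang,LT}. Bounding the
exponential of an extremum by a sum, and computing effective bandwidths
from Perron roots, are also standard \cite{Chang}. The effective
bandwidth of myopic sensing was studied in \cite{LCT}. The upper bound
$\tau$, obtained by counting collisions and applying Jensen's
inequality, is as in \cite{CTZ}. Round robin policies that switch on a
negative acknowledgement appear for slotted channels in \cite{LN}.

\section{Network Model}
There are $N\ge1$ independent channels. Each goes from idle to busy at
rate $\lambda>0$ and from busy to idle at rate $\mu>0$, and starts in
steady state. Slot $t$ is the interval $[(t-1)T,tT)$. Put
\[
v=\frac{\mu}{\lambda+\mu},\qquad q=e^{-\lambda T},\qquad
\rho=e^{-(\lambda+\mu)T}.
\]
An unobserved channel that is idle with probability $\omega$ is idle one
slot later with probability
\[
f(\omega)=v+\rho(\omega-v).
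\]
The function $f$ is increasing.

At the start of each slot the user senses one channel, without error.
If the result is idle, it may transmit one packet on that channel. The
slot is \emph{usable} if the result is idle and such a transmission
would succeed. There are two ways to specify this.
\begin{itemize}
\item \emph{Decoupled model.} Each slot has a coin that shows heads with
probability $q$, independently of the other coins and of the channels.
A slot is usable if the result is idle and its coin shows heads.
\item \emph{Exact model.} A slot is usable if the sensed channel is idle
throughout the slot.
\end{itemize}
A transmission in a usable slot is acknowledged (ACK). Any other
transmission is a collision (NAK). In both models a transmission
succeeds with probability $q$, given all that the user knows when it
transmits. We work in the decoupled model until
Section~\ref{sec:exact}.

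\subsection{Effective Bandwidth}
For a policy $\pi$, let $S_n^\pi$ be the number of usable slots and
$Z_n^\pi\le S_n^\pi$ the number of successes in the first $n$ slots. A
buffer size $b$ and an overflow probability $\epsilon$ determine
$\theta=\log(\epsilon)/b<0$. Effective bandwidth and throughput are
\begin{align*}
\EB(\pi)&=\limsup_{n\to\infty}\frac1{n\theta}\log\E e^{\theta Z_n^\pi},\\
\Th(\pi)&=\limsup_{n\to\infty}\frac1n\E Z_n^\pi .
\end{align*}
Upper limits allow us to include policies whose limits do not exist.
Jensen's inequality gives $\EB(\pi)\le\Th(\pi)$. As in the proofs of
\cite{CTZ}, a packet has unit size. For packets of $c$ bits, replace
$\theta$ by $c\theta$ and multiply the rates by $c$.

\subsection{Collision Constraints}
Let $\Gamma_n^\pi(i)$ and $Z_n^\pi(i)$ count the collisions and the
successes on channel $i$ in the first $n$ slots. Given $\gamma\ge0$, a
policy is \emph{admissible} if
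$\limsup_n\E\Gamma_n^\pi(i)/n\le\gamma(1-vq)$ for every $i$. Each
transmission succeeds with conditional probability $q$, so
$q\,\E\Gamma_n^\pi(i)=(1-q)\E Z_n^\pi(i)$. Hence, with
\begin{equation}\label{eq:tau}
\tau=\frac{N\gamma q(1-vq)}{1-q},
\end{equation}
a policy is admissible if and only if
\begin{equation}\label{eq:adm}
\limsup_{n\to\infty}\frac1n\E Z_n^\pi(i)\le\frac{\tau}{N}
\quad\text{for every } i.
\end{equation}

\subsection{Opportunistic Access Policy}
A policy may base its sensing and transmission decisions on all past
sensing results, ACKs and NAKs, and on private randomness.

\emph{Round robin} with a given list of the channels starts on the first
entry, stays after an idle result, and moves cyclically to the next entry
after a busy result. \emph{Myopic sensing} (MS) is round robin with any
fixed list. Write $I_n$ for its number of idle results and $S_n$ for its
number of usable slots in the first $n$ slots. Neither depends on the
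transmission decisions. Given $I_n$, the variable $S_n$ is binomial with
parameters $I_n$ and $q$. Thus
\begin{equation}\label{eq:tilde}
\E e^{\theta S_n}=\E e^{\tilde\theta I_n},\qquad
\tilde\theta=\log\bigl(1-q(1-e^\theta)\bigr).
\end{equation}

\section{Optimality of MS-AT}

\subsection{Adaptive Transmission Policy}
Adaptive transmission (AT) with parameter $\tau$ transmits after an idle
result in slot $t$ exactly when fewer than $\tau t$ ACKs have been
received so far. MS-AT combines this rule with MS. For $\tau=\infty$ it
has $S_n$ successes in $n$ slots. Define
\begin{equation}\label{eq:rates}
a=\lim_{n\to\infty}\frac1{n\theta}\log\E e^{\theta S_n},\qquad
s=\lim_{n\to\infty}\frac1n\E S_n .
\end{equation}
Lemma~\ref{lem:rates} shows that these limits exist. By
\eqref{eq:tilde}, $a=\Psi_X(\tilde\theta)/\theta$, where
$\Psi_X(u)=\lim_n n^{-1}\log\E e^{uI_n}$.\footnote{The display defining
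$\Psi_X$ in \cite[Theorem~1]{CTZ} prints the successes in place of the
idle results. The proof there uses the idle results.}

\begin{theorem}[Chen, Tong, and Zhao]\label{thm:main}
In the decoupled model, let $N\ge1$, $\theta<0$ and $\gamma\ge0$, and let
$\tau$ be given by \eqref{eq:tau}. Then MS-AT with parameter $\tau$ is
admissible and maximizes both effective bandwidth and throughput among
admissible policies. The optimal values are
\[
\EB^*=\min\Bigl\{\tau,\frac{\Psi_X(\tilde\theta)}{\theta}\Bigr\},
\qquad \Th^*=\min\{\tau,s\},
\]
and MS-AT attains them as limits.
\end{theorem}

We treat sensing first and transmission second.

\subsection{MS-AT with $\tau=\infty$}
View round robin as a walk $K_t$ on the integers, with $K_1=1$. In slot
$t$ it senses entry $K_t$ of the list, taken modulo $N$, and each move
increases $K_t$ by one. Two walks with the same list and the same channel
paths \emph{cannot cross}: if $K_t\le K_t'$, then
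$K_{t+1}\le K'_{t+1}$. Indeed, steps have size $0$ or $1$, and walks at
the same position take the same step.

\begin{lemma}\label{lem:sort}
Suppose that the channels start independently, with idle probabilities
$\omega_1,\dots,\omega_N$. Among all lists, one in nonincreasing order of
$\omega_i$ gives round robin the stochastically largest number of usable
slots in the first $n$ slots.
\end{lemma}

\begin{IEEEproof}
The number of usable slots is binomial with $n+1-K_{n+1}$ trials, so it
suffices to make $K_{n+1}$ stochastically smallest. A list can be sorted
by exchanging adjacent entries. Consider then positions $j$ and $j+1$,
occupied by channels with idle probabilities $\omega\ge\omega'$ in either
order. The initial states (idle, idle) and (busy, busy) have the same
probabilities in both orders. The other two states have probabilities
$\omega(1-\omega')\ge\omega'(1-\omega)$, and the larger goes to
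(idle, busy) when $\omega$ comes first. So it is enough to show that the
start (idle, busy) gives a stochastically smaller $K_{n+1}$ than
(busy, idle).

Start the pair in (idle, busy). Let $\sigma$ be the first time at which
either channel jumps, and let $m$ be the slot containing $\sigma$. Almost
surely $\sigma$ is not a slot boundary and only one channel jumps then.
The two channels are therefore in the same state at time $\sigma$.
Exchange their paths on $[0,\sigma)$ and change nothing else. By symmetry
and the strong Markov property, the new pair has the law of a pair
started in (busy, idle).

Let $K$ and $K'$ be the walks on the old and the new paths. They agree
until the first slot $t_0$ in which they are at $j$. If $t_0>m$, or if
there is no such slot, they agree forever. Suppose $t_0\le m$. Then $K'$
finds a busy channel, so $K'_t\ge j+1$ for $t>t_0$. The walk $K$ is on a
channel that is idle until $\sigma$, so $K_m=j$ and $K_{m+1}\le j+1$.
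Thus $K_t\le K'_t$ for $t\le m+1$. From slot $m+1$ on, the two walks see
the same paths and cannot cross. Hence $K_t\le K'_t$ for all $t$.
\end{IEEEproof}

\begin{lemma}\label{lem:myopic}
For every policy $\pi$ and every $n$, the variable $S_n^\pi$ is
stochastically at most $S_n$.
\end{lemma}

\begin{IEEEproof}
Let $H_m$ be the history of $\pi$ over $m$ slots, together with the record
of which of these slots were usable. Each observation concerns a single
channel. Given $H_m$, the channels at the start of slot $m+1$ are
therefore independent, with idle probabilities $\omega_i$, say. Let
$\pi_m$ follow $\pi$ for $m$ slots and then run round robin with the list
sorted by $\omega_i$. Then $\pi_0$ senses as MS does, and
$S_n^{\pi_n}=S_n^\pi$. It suffices to show that $S_n^{\pi_{m+1}}$ is
stochastically at most $S_n^{\pi_m}$ for $m<n$.

Condition on $H_m$ and on the channel $\ell$ that $\pi$ senses in slot
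$m+1$. After this slot the other channels have idle probabilities
$f(\omega_i)\in[f(0),f(1)]$, in unchanged order. Channel $\ell$ has idle
probability $f(1)$ after an idle result and $f(0)$ after a busy result.
Sorting thus puts $\ell$ first in the former case and last in the latter.
(The way ties are broken does not affect any distribution.) This is just
what round robin does with $\ell$. So from slot $m+1$ on, $\pi_{m+1}$ is
round robin with the list consisting of $\ell$ followed by the other
channels in sorted order. Over the same slots $\pi_m$ is round robin with
the fully sorted list, and Lemma~\ref{lem:sort} applies.
\end{IEEEproof}

\begin{lemma}\label{lem:rates}
The limits \eqref{eq:rates} exist, $S_n/n\to s$ almost surely, and there
is a constant $C$ such that
\[
\E e^{\theta(S_n-S_k)}\le Ce^{\theta a(n-k)},\qquad 0\le k\le n.
\]
\end{lemma}

\begin{IEEEproof}
Let $U_t=S_t-S_{t-1}$. Let $V_t$ be the vector of channel states at the
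start of slot $t$, read cyclically from the sensed channel. This is a
finite Markov chain with positive transition probabilities, and the law
of $(U_t,V_{t+1})$ given the past depends only on $V_t$. The ergodic
theorem for the chain $(U_t,V_{t+1})$ shows that $S_n/n$ tends almost
surely to a constant, which is $s$ by bounded convergence.

The matrix
\[
M(x,y)=\E\bigl[e^{\theta U_t}1_{\{V_{t+1}=y\}}\mid V_t=x\bigr]
\]
is positive. By Perron's theorem, $Mh=rh$ for some $r>0$ and some
positive vector $h$. Compare the all-ones vector $\mathbf 1$ with $h$,
and put $C=\max h/\min h$. Then
\[
\E\bigl[e^{\theta(S_n-S_k)}\mid V_{k+1}=x\bigr]=(M^{n-k}\mathbf 1)(x)
\]
lies between $r^{n-k}/C$ and $Cr^{n-k}$. The remaining claims follow,
with $a=(\log r)/\theta$.
\end{IEEEproof}

\subsection{Structural Properties of MS-AT}
Write $Z_n$ for the number of successes of MS-AT with parameter $\tau$
in the first $n$ slots.

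\begin{lemma}\label{lem:min}
On every sample path,
\begin{equation}\label{eq:min}
Z_n=\min_{0\le k\le n}\bigl\{\lceil\tau k\rceil+S_n-S_k\bigr\}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Since $Z_{t-1}$ is an integer, the condition $Z_{t-1}<\tau t$ is the same
as $Z_{t-1}+1\le\lceil\tau t\rceil$. Thus AT takes every usable slot
that keeps its count at or below the nondecreasing bound
$\lceil\tau t\rceil$. That is,
$Z_t=\min\{Z_{t-1}+U_t,\lceil\tau t\rceil\}$. Iterate from $Z_0=0$.
\end{IEEEproof}

\begin{lemma}\label{lem:adm}
MS-AT with parameter \eqref{eq:tau} is admissible.
\end{lemma}

\begin{IEEEproof}
We have $Z_n\le\lceil\tau n\rceil$. By \eqref{eq:adm}, it suffices to
show that all channels receive the same expected number of successes, up
to $o(n)$. Number the channels in list order. Run $N$ copies of the
policy on the same paths and coins, with copy $j$ starting on channel
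$j$. Let $Z_n^j(i)$ count the successes of copy $j$ on channel $i$.

Almost surely there are $N$ consecutive slots at whose starts only
channel $1$ is idle. After them, all copies sense the same channel
forever. From then on, if one copy succeeds in a slot and another does
not, the first had fewer ACKs, and the gap between them shrinks by one.
The gap never grows, so this happens finitely often. Hence
$Z_n^1(i)-Z_n^i(i)$ is almost surely bounded in $n$. Bounded convergence,
after division by $n$, and rotational symmetry give
\[
\E Z_n^1(i)=\E Z_n^i(i)+o(n)=\E Z_n^1(1)+o(n),
\]
as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $\pi$ be admissible. Summing \eqref{eq:adm} over the channels gives
$\EB(\pi)\le\Th(\pi)\le\tau$. Since $Z_n^\pi\le S_n^\pi$ and $\theta<0$,
Lemma~\ref{lem:myopic} gives
$\E e^{\theta Z_n^\pi}\ge\E e^{\theta S_n}$ and $\E Z_n^\pi\le\E S_n$.
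Therefore
\begin{equation}\label{eq:upper}
\EB(\pi)\le\min\{\tau,a\},\qquad \Th(\pi)\le\min\{\tau,s\}.
\end{equation}

MS-AT is admissible by Lemma~\ref{lem:adm}. By Lemmas~\ref{lem:min} and
\ref{lem:rates},
\begin{align}
\E e^{\theta Z_n}
&\le\sum_{k=0}^n e^{\theta\tau k}\,\E e^{\theta(S_n-S_k)}\nonumber\\
&\le C(n+1)\,e^{\theta n\min\{\tau,a\}}.\label{eq:eb}
\end{align}
Take logarithms and divide by $n\theta<0$. The lower limit is at least
$\min\{\tau,a\}$, which matches \eqref{eq:upper}.

Finally, $S_n/n\to s$ implies $\max_{k\le n}|S_k-sk|=o(n)$ almost surely.
So \eqref{eq:min} gives
\begin{equation}\label{eq:th}
Z_n=\min_{0\le k\le n}\{\tau k+s(n-k)\}+o(n),
\end{equation}
and $\E Z_n/n\to\min\{\tau,s\}$ by bounded convergence.
\end{IEEEproof}

\section{The Exact Collision Model}\label{sec:exact}
In the exact model an ACK shows that the channel is idle at the start of
the next slot, and a NAK shows that the primary user has returned. The
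outcome of a transmission is then correlated with the next sensing
result, and \eqref{eq:tilde} no longer holds.

The proofs of Lemmas~\ref{lem:rates}--\ref{lem:adm} and of
\eqref{eq:eb} and \eqref{eq:th} do not use the decoupling. So MS-AT is
still admissible, with effective bandwidth $\min\{\tau,a\}$ and
throughput $\min\{\tau,s\}$, where $a$ and $s$ are now the limits
\eqref{eq:rates} in the exact model. (For the upper bounds, take $k=0$
and $k=n$ in \eqref{eq:min}.) In particular, it remains optimal for both
objectives when $\tau\le a$. To cover all $\gamma$, the sensing rule must
change.

\subsection{Switching after a Collision}
Let MS$^+$-AT start on a uniformly chosen entry of the list and transmit
by the AT rule. It moves to the next channel after a busy result
\emph{or a NAK}, and stays otherwise. For $\tau=\infty$ it stays exactly
after the usable slots. Call this sensing rule the \emph{modified walk}.
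Let $S_n^+$ count its usable slots, and define $a^+$ and $s^+$ from
$S_n^+$ as in \eqref{eq:rates}.

\begin{theorem}\label{thm:exact}
In the exact model, let $N\ge1$, $\theta<0$ and $\gamma\ge0$. Then
MS$^+$-AT with parameter \eqref{eq:tau} is admissible and maximizes both
objectives among admissible policies. The optimal values are
$\EB^*=\min\{\tau,a^+\}$ and $\Th^*=\min\{\tau,s^+\}$.
\end{theorem}

\begin{IEEEproof}
We check Lemmas~\ref{lem:sort}--\ref{lem:rates} for the modified walk,
for which $S_n^+=n+1-K_{n+1}$. The comparison in Lemma~\ref{lem:sort}
used three facts: walks cannot cross, a walk leaves a channel that is
busy at the start of the slot, and it stays on a channel that is idle
throughout the slot. All three still hold.

Lemma~\ref{lem:myopic} needs sorting to put the sensed channel first when
the walk stays and last when it moves. After a usable slot that channel
has idle probability $1$. In any other slot it is busy at some first time
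$u\in[0,T)$, measured from the start of the slot. Given $u$, it is idle
at the end of the slot with probability
$v(1-e^{-(\lambda+\mu)(T-u)})\le f(0)$. So the requirement is met. The
proof of Lemma~\ref{lem:rates} is unchanged. Hence \eqref{eq:upper} holds
with $a^+$ and $s^+$.

Let $Z_n^+$ count the successes of MS$^+$-AT. The AT rule gives
$Z_n^+\le\lceil\tau n\rceil$, and the uniform start divides $\E Z_n^+$
equally among the channels. So the policy is admissible.

Let $k\le n$ be the last slot with $Z^+_{k-1}\ge\tau k$, or $k=0$ if
there is none. Then $Z_k^+\ge\tau k$. In slots $k+1,\dots,n$ the policy
follows a modified walk and succeeds whenever it does not move. Compare
it with the walk that defines $S^+$, on the same paths. In slot $k+1$,
shift the policy's position by a multiple of $N$ so that it is between
$0$ and $N-1$ steps behind that walk. The two cannot cross, so the policy
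makes fewer than $N$ extra moves in these slots. Therefore
\[
Z_n^+\ge\min_{0\le k\le n}\{\tau k+S_n^+-S_k^+\}-N.
\]
The arguments for \eqref{eq:eb} and \eqref{eq:th} now give the matching
lower bounds.
\end{IEEEproof}

\subsection{Two Counterexamples}
Both the formula and the policy of Theorem~\ref{thm:main} fail in the
exact model. Take $\gamma=1$, so that $\tau\ge q$. A slot is usable with
probability at most $q$, so each minimum in Theorems~\ref{thm:main} and
\ref{thm:exact} equals its second term. Put $p=f(1)$ and $p'=f(0)$.

\emph{The formula fails for $N=1$.} Let $\delta=q(1-e^\theta)$ and order
the states as (idle, busy). The matrices of Lemma~\ref{lem:rates} in the
decoupled and the exact model are
\begin{align*}
M&=\begin{pmatrix}(1-\delta)p&(1-\delta)(1-p)\\p'&1-p'\end{pmatrix},\\
M^+&=\begin{pmatrix}p-\delta&1-p\\p'&1-p'\end{pmatrix}.
\end{align*}
Let $r$ and $r^+$ be their Perron roots, and choose positive vectors with
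$Mh=rh$ and $gM^+=r^+g$. The row sums of $M$ differ, so $h_1\ne h_2$.
Hence
\[
(r^+-r)\,gh=g(M^+-M)h=g_1\delta(1-p)(h_2-h_1)\ne0.
\]
The true optimum $(\log r^+)/\theta$ thus differs from
$\Psi_X(\tilde\theta)/\theta=(\log r)/\theta$ for every $\theta<0$.

\emph{MS-AT is not throughput optimal for large $N$.} When either walk
enters a channel, that channel has been unobserved for at least $N-1$
slots or has never been observed. Its conditional idle probability is
therefore $v+O(\rho^{N-1})$. Let $x$ be the limiting probability of an
idle result under MS, so that $s=qx$. Conditioning on whether the walk
has just moved gives
\begin{align*}
x&=px+(1-x)v+O(\rho^{N-1}),\\
s^+&=q\bigl(s^++(1-s^+)v\bigr)+O(\rho^{N-1}).
\end{align*}
As $N\to\infty$, it follows that
\[
s\to\frac{qv}{1-p+v},\qquad s^+\to\frac{qv}{1-q+qv}.
\]
The denominators are $1-(1-v)\rho$ and $1-(1-v)q$, and $\rho<q$. Hence
$s<s^+$ for all large $N$.

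\section{Conclusions}
In the decoupled model, the optimality of MS-AT rests on two sample-path
facts. Exchanging an idle and a busy channel until they first agree shows
that myopic sensing is best in stochastic order. Adaptive transmission
then caps its output at rate $\tau$, with no further loss in effective
bandwidth or throughput. In the exact model the same argument gives an
optimal policy for every collision constraint, provided that the user
also leaves a channel after a collision.

\end{document}
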